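# On the associativity of regularized sums of monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the sum of two monotone operators is pre-maximal, that is, has a unique maximal monotone extension, then this extension is the natural value of a regularized sum. We ask whether such an addition is associative. In every real Banach space, iterated sums of $n$ operators that are $n$-cyclically monotone do not depend on order or bracketing, whenever they are defined. This fails for $n+1$ summands, even maximal monotone ones, in every space of dimension at least $n+1$. In particular, the variational sum is not associative in $\mathbb R^3$. An associative extension of the pointwise sum exists on the class of all maximal monotone operators only in dimension one. On those that are $n$-cyclically monotone ($2\le n<\infty$) and contain the origin, it exists exactly in dimensions one and two. On subdifferentials containing the origin, in dimension at least three, there is exactly one such extension: the subdifferential of the sum.

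**Key words:** monotone operators, pre-maximal monotone operators, regularized sums, cyclic monotonicity.

**Mathematics Subject Classification (2020):** 47H05, 49J52, 46N10.

## 1 Introduction and Motivation

Let $f,g$ be lower semicontinuous (l.s.c.) proper convex functions on a real Banach space $X\neq\{0\}$, whose effective domains meet. The operator $\partial f+\partial g$ need not be maximal monotone, but it has a distinguished maximal monotone extension:

$$\partial f+\partial g\subset\partial(f+g).$$

Passing from $(\partial f,\partial g)$ to $\partial(f+g)$ is an associative operation. Its classical instance is the form sum of nonnegative self-adjoint operators [9].

For general maximal monotone operators, the pointwise sum is maximal under Rockafellar's qualification condition if $X$ is reflexive [14]. Recent examples show that reflexivity cannot be omitted [17, 3]. Several regularized sums have been proposed for the cases where maximality fails, notably the variational sum of Attouch, Baillon and Théra [1] and the extended sum of Revalski and Théra [11, 8]. García [6] proved that the variational sum contains the pointwise sum, and García and Lassonde [7] proved that it is representable.

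Martínez-Legaz and Svaiter [10, Section 6] isolated the case in which the choice of regularization does not matter. They call a monotone operator *pre-maximal* if it has just one maximal monotone extension. If $A+B$ is pre-maximal, we denote that extension by $A\boxplus B$ and call it the *forced sum*. Two questions arise, which to our knowledge have not been considered. Are forced sums consistent with one another, so that

$$(A\boxplus B)\boxplus C=A\boxplus(B\boxplus C)$$

whenever both sides exist? And is there any associative regularized sum at all?

The answer to the first question is governed by the order of cyclic monotonicity. In any Banach space, all iterated forced sums of $n$ operators that are $n$-cyclically monotone coincide, whenever they are defined (Theorem 7). If $\dim X\ge n+1$, this fails for $n+1$ such operators (Theorem 11). Thus the displayed identity holds for $3$-cyclically monotone operators, and fails for maximal monotone operators in $\mathbb R^3$.

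The second question is answered by the following table. A regularized sum on a class is any binary operation on that class whose value contains the pointwise sum. No commutativity or continuity is assumed.

| Class of maximal monotone operators | Associative regularized sum |
|---|---|
| all | exists if and only if $\dim X=1$ (Theorem 16) |
| $n$-cyclically monotone, with $0\in T(0)$, for a given $2\le n<\infty$ | exists if and only if $\dim X\le2$ (Theorems 15 and 18) |
| subdifferentials with $0\in T(0)$ | always exists, and is unique if $\dim X\ge3$ (Theorem 14) |

In dimension at least three, then, associativity alone singles out $\partial(f+g)$ among regularized sums of these subdifferentials, and no finite order of cyclic monotonicity can replace cyclic monotonicity.

## 2 Basic Definitions and Results

Operators are identified with their graphs in $X\times X^*$, and $\pi(x,x^*):=\langle x,x^*\rangle$. We write $\delta_C$ for the indicator function of a closed convex set $C$, and $N_C:=\partial\delta_C$.

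An operator $A$ is *$n$-cyclically monotone* if

$$\sum_{i=1}^n\langle x_{i+1}-x_i,x_i^*\rangle\le0\qquad\text{for all }(x_i,x_i^*)\in A,\quad x_{n+1}:=x_1 .$$

For $n=2$ this is monotonicity. The property passes to smaller $n$ and to pointwise sums.

Let $\mathbf M$ be the class of maximal monotone operators. Let $\mathbf M_n$ consist of those $T\in\mathbf M$ that are $n$-cyclically monotone and contain $(0,0)$. Any family of operators with a common point in their domains can be translated so that each member contains $(0,0)$. By [13],

$$\mathbf M_\infty:=\bigcap_n\mathbf M_n=\{\partial f\mid f\in\Gamma\},$$

where $\Gamma$ is the set of l.s.c. convex functions $f:X\to[0,+\infty]$ with $f(0)=0$. Moreover, $\partial f$ determines $f\in\Gamma$.

The Fitzpatrick function [5] and the monotone polar of $A$ are

$$\varphi_A(y,u^*):=\sup_{(a,a^*)\in A}\big(\langle y-a,a^*\rangle+\langle a,u^*\rangle\big),\qquad A^\mu:=\{\varphi_A\le\pi\}.$$

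Thus $A^\mu$ is the set of points monotonically related to all of $A$. An operator is *representable* if it equals $\{h=\pi\}$ for some l.s.c. convex $h\ge\pi$. Representable operators are monotone and closed, and maximal monotone operators are representable. The smallest representable extension of a monotone $A$ is denoted by $\mathrm{cl}_{\mathcal R}(A)$.

We use the following results of [10], where $A$ is monotone.

- **(P1)** $A$ is pre-maximal if and only if $A^\mu$ is monotone. In that case $A^\mu$ is its maximal monotone extension (Proposition 36).
- **(P2)** $\varphi_{\mathrm{cl}_{\mathcal R}(A)}=\varphi_A$. If $\varphi_A\ge\pi$, then also $\varphi_{A^\mu}=\varphi_A$ (Corollary 14 and Lemma 38).
- **(P3)** If $\dim X<\infty$ and $A$ is pre-maximal, then $\mathrm{cl}_{\mathcal R}(A)=A^\mu$ (Proposition 40).

We also use these standard facts about $\mathbb R^d$ [15, Chapter 12].

- **(P4)** A monotone $T$ is maximal if and only if $I+T$ is onto. In that case $(I+T)^{-1}$ is continuous, $D_T:=\overline{\operatorname{dom}T}$ is convex, and $\operatorname{ri}D_T\subset\operatorname{dom}T$. If $T,S\in\mathbf M$ and $\operatorname{ri}D_T$ meets $\operatorname{ri}D_S$, then $T+S\in\mathbf M$.

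On the real line, the sum of two maximal monotone operators is maximal monotone or empty. Indeed, if the domains meet but their relative interiors do not, then they share a single point $p$, and the sum is $\{p\}\times\mathbb R$.

**Definition 1** *A* regularized sum *on a class $\mathcal C$ of representable operators is a map $\oplus:\mathcal C\times\mathcal C\to\mathcal C$ such that $A+B\subset A\oplus B$ for all $A,B\in\mathcal C$.*

*An* iterated forced sum *of a finite family $(T_j)_{j\in I}$ is defined recursively. If $I=\{j\}$, it is $T_j$. Otherwise it is any $S_1\boxplus S_2$ that exists, where $S_1,S_2$ are iterated forced sums over the two parts of a partition of $I$.*

Note that $A\oplus B=A+B$ whenever $A+B$ is maximal monotone. If $\mathcal C\subset\mathbf M$, then $A\oplus B=A\boxplus B$ whenever the latter exists.

**Lemma 2** *Let $A$ be monotone in $\mathbb R^d$ and let $C\ne\emptyset$ be convex. If $\operatorname{ri}C\subset\operatorname{dom}A$ and $\operatorname{dom}A^\mu\subset C$, then $A$ is pre-maximal.*

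**Proof.** Take $(p_1,p_1^*),(p_2,p_2^*)\in A^\mu$, and $(p_3,p_3^*)\in A$ with $p_3\in\operatorname{ri}C$. Let $0<\lambda_3<1$ and $\lambda_1=\lambda_2=(1-\lambda_3)/2$. Then $m:=\sum\lambda_ip_i\in\operatorname{ri}C$. For $m^*\in A(m)$,

$$0\le\sum_i\lambda_i\langle p_i-m,p_i^*-m^*\rangle=\sum_i\lambda_i\langle p_i-m,p_i^*\rangle .$$

Letting $\lambda_3\to0$ gives $\langle p_1-p_2,p_1^*-p_2^*\rangle\ge0$. Now apply (P1). ■

### 2.1 Finite dimensional subspaces

Let $E\subset X$ be a finite dimensional subspace. For $A\subset E\times E^*$, define

$$\iota A:=\{(x,x^*)\in E\times X^*\mid(x,x^*|_E)\in A\}.$$

The map $\iota$ preserves sums and subdifferentials, and it preserves and reflects $n$-cyclic monotonicity. If $A\ne\emptyset$, then $\iota A$ is invariant under addition of $\{0\}\times E^\perp$. This forces $\operatorname{dom}(\iota A)^\mu\subset E$, so $(\iota A)^\mu=\iota(A^\mu)$. Hence $\iota$ also preserves and reflects maximality and pre-maximality. Every $T\in\mathbf M$ with domain in $E$ is of the form $\iota A$.

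**Lemma 3** *If $A\subset E\times E^*$ is pre-maximal, then $\iota(A^\mu)$ is the only representable extension of $\iota A$.*

**Proof.** Let $h$ represent an extension $R$ of $\iota A$. Fix a linear right inverse $j$ of the restriction map $X^*\to E^*$. For each $w^*\in E^\perp$, the function $(x,e^*)\mapsto h(x,je^*+w^*)$ represents an extension of $A$. By (P3), that extension contains $A^\mu$. So $R\supset\iota(A^\mu)$, and the latter is maximal monotone. ■

From now on we identify $A$ with $\iota A$. By Lemma 3, every regularized sum agrees with $\boxplus$ on operators coming from $E$.

## 3 Sums of $n$ Operators that are $n$-Cyclically Monotone

Call $S\supset A$ a *tight extension* of $A$ if $\varphi_S=\varphi_A$. In that case $S^\mu=A^\mu$. By (P2), $\mathrm{cl}_{\mathcal R}(A)$ is a tight extension of any monotone $A$.

*Iterated tight sums* are defined as in Definition 1, with $S_1\boxplus S_2$ replaced by any tight extension of $S_1+S_2$.

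**Lemma 4** *A tight extension of an $n$-cyclically monotone operator is $n$-cyclically monotone.*

**Proof.** As a function of its $i$-th pair, the cyclic sum equals $\langle x_{i+1}-x_i,x_i^*\rangle+\langle x_i,x_{i-1}^*\rangle$ plus a constant. Its supremum over that pair is therefore the same on $S$ as on $A$. Changing one pair at a time, we find that its suprema over $S^n$ and over $A^n$ are equal. ■

The next lemma combines the argument of [10, Proposition 26] with a property of $3$-cyclically monotone operators going back to [4]. See [16] for the general relation between pre-maximality and the inequality $\varphi_A\ge\pi$.

**Lemma 5** *If $A$ is $3$-cyclically monotone and pre-maximal, then $\varphi_A\ge\pi$. Hence $A^\mu$ is a tight extension of $A$.*

**Proof.** Suppose $\varphi_A(z)<\pi(z)$. If $\varphi_A(w)<\infty$, then by convexity $z+t(w-z)\in A^\mu$ for all small $t>0$. Since $A^\mu$ is monotone, the set $\{\varphi_A<\infty\}$ is monotone.

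For $(a,a^*),(b,b^*),(c,c^*)\in A$ we have

$$\langle b-a,a^*\rangle+\langle a,c^*\rangle\le\langle c,c^*\rangle+\langle b-c,b^*\rangle .$$

So $\varphi_A$ is finite on $\operatorname{dom}A\times\operatorname{ran}A$, and this product is monotone. It follows that differences of points of $\operatorname{ran}A$ annihilate differences of points of $\operatorname{dom}A$.

Fix $(a,a^*)\in A$, and let $V$ be the closed span of $\operatorname{dom}A-a$. The maximal monotone set $(a+V)\times(a^*+V^\perp)$ contains $A$. It therefore equals $A^\mu$ and contains $z$. Then $\pi(z-(a,a^*))=0$, so $\varphi_A(z)\ge\pi(z)$, a contradiction. The last assertion follows from (P2). ■

Fix nonempty $n$-cyclically monotone operators $T_1,\dots,T_n$. We use the higher order Fitzpatrick functions of [2], indexed as follows for $m\ge0$:

$$\varphi_j^m(y,u^*):=\sup\Big\{\langle x_1,u^*\rangle+\sum_{i=1}^m\langle x_{i+1}-x_i,x_i^*\rangle\ \Big|\ (x_i,x_i^*)\in T_j\ (1\le i\le m),\ x_{m+1}=y\Big\}.$$

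Thus $\varphi_j^0=\pi$ and $\varphi^1_j=\varphi_{T_j}$. For $(a,a^*),(c,c^*)\in T_j$, the definition gives

$$\varphi_j^m(a,u^*)\le\varphi_j^{m+1}(a,u^*),\qquad \langle c,u^*-c^*\rangle+\varphi_j^m(a,c^*)\le\varphi_j^{m+1}(a,u^*).\tag{1}$$

The $n$-cyclic monotonicity of $T_j$ says that $\varphi_j^{n-1}(a,a^*)\le\langle a,a^*\rangle$.

For nonempty $I\subset\{1,\dots,n\}$, define

$$\Phi_I^m(x,y):=\sup_{(a_j,a_j^*)\in T_j}\ \inf_{u_j^*\in X^*}\ \sum_{j\in I}\Big(\langle y-a_j,a_j^*\rangle+\varphi_j^m(a_j,u_j^*)-\langle x,u_j^*\rangle\Big).$$

By (1), $\Phi_I^m$ is nondecreasing in $m$. The choice $u_j^*=a_j^*$ shows that

$$\Phi_I^{n-1}(x,x)\le0.\tag{2}$$

**Lemma 6** *Let $S$ be an iterated tight sum of $(T_j)_{j\in I}$.*

1. *For $(x,x^*)\in S$, $b,y\in X$ and $m\ge0$,*
$$\langle b-x,x^*\rangle+\Phi_I^m(b,y)\le\Phi_I^{m+1}(x,y).$$
2. *For $(x,x^*)\in S$ and $y\in X$, one has $\langle y-x,x^*\rangle\le\Phi_I^{|I|-1}(x,y)$.*
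3. *If $|I|\ge2$ and $A=S_1+S_2$ is the last pointwise sum in the construction of $S$, then $\langle y-b,b^*\rangle\le\Phi_I^{|I|-2}(b,y)$ for $(b,b^*)\in A$ and $y\in X$.*

**Proof.** We always have $\varphi_{A+B}(b,u^*+v^*)\le\varphi_A(b,u^*)+\varphi_B(b,v^*)$. Since tight extensions do not change Fitzpatrick functions, induction gives, for any $u_j^*\in X^*$,

$$\langle b-x,x^*\rangle+\sum_j\langle x,u_j^*\rangle\le\varphi_S\Big(b,\sum_ju_j^*\Big)\le\sum_j\varphi_{T_j}(b,u_j^*).$$

So for any $\alpha<\langle b-x,x^*\rangle$ there are $(c_j,c_j^*)\in T_j$ with

$$\alpha\le\sum_j\big(\langle b-c_j,c_j^*\rangle+\langle c_j-x,u_j^*\rangle\big).$$

By (1), for any $(a_j,a_j^*)\in T_j$,

$$\alpha+\sum_j\big(\langle y-a_j,a_j^*\rangle+\varphi_j^m(a_j,c_j^*)-\langle b,c_j^*\rangle\big)\le\sum_j\big(\langle y-a_j,a_j^*\rangle+\varphi_j^{m+1}(a_j,u_j^*)-\langle x,u_j^*\rangle\big).$$

Bound the sum on the left from below by its infimum over all $c_j^*\in X^*$. Then take the infimum over the $u_j^*$, the supremum over the $(a_j,a_j^*)$, and the supremum over $\alpha$. This proves item 1.

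We prove items 2 and 3 by induction on $|I|$. If $I=\{j\}$, take $(a_j,a_j^*)=(x,x^*)$.

If $|I|\ge2$, each of $S_1,S_2$ involves at most $|I|-1$ summands. Adding the inequalities of item 2 for $S_1$ and $S_2$, and using that $\Phi^m$ is nondecreasing in $m$, we obtain item 3.

Finally, for $(x,x^*)\in S$ we have $\langle y,x^*\rangle\le\varphi_S(y,x^*)=\varphi_A(y,x^*)$. By items 3 and 1,

$$\langle y-x,x^*\rangle\le\sup_{(b,b^*)\in A}\big(\langle b-x,x^*\rangle+\langle y-b,b^*\rangle\big)\le\Phi_I^{|I|-1}(x,y).\qquad■$$

**Theorem 7** *Let $X$ be any real Banach space, let $n\ge2$, and let $T_1,\dots,T_n$ be $n$-cyclically monotone.*

1. *Any two iterated tight sums $S,S'$ of $T_1,\dots,T_n$ satisfy $S'\subset S^\mu$.*
2. *Any two iterated forced sums of $T_1,\dots,T_n$ are equal.*

**Proof.** We may assume that no $T_j$ is empty. Let $I=\{1,\dots,n\}$, and let $A$ be the last pointwise sum in the construction of $S$. For $(b,b^*)\in A$ and $(x,x^*)\in S'$, Lemma 6 and (2) give

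$$\langle b-x,x^*\rangle+\langle x-b,b^*\rangle\le\langle b-x,x^*\rangle+\Phi_I^{n-2}(b,x)\le\Phi_I^{n-1}(x,x)\le0 .$$

Hence $S'\subset A^\mu=S^\mu$.

Item 2 is trivial for $n=2$. For $n\ge3$, Lemmas 4 and 5 show inductively that every iterated forced sum is an iterated tight sum. Two maximal monotone operators with $S'\subset S^\mu$ are equal. ■

## 4 A Counterexample with $n+1$ Summands

Fix $n\ge2$ and put $q:=2\cdot27^n$. Below, $\kappa>0$ is a sufficiently small constant depending only on $n$. Write the points of $Y=\mathbb R^n$ as $y=(s,r,w_2,\dots,w_{n-1})$, and define

$$w_1:=s+r,\qquad w_n:=\min\{s,r\},$$

$$K:=\{y\mid s,r\ge0,\ w_1\le\kappa,\ 0\le w_j\le w_1\text{ for }2\le j\le n-1\}.$$

We shall construct a convex function $g$ on $K$, and a function $\chi$ that takes different values on the faces $r=0$ and $s=0$. Along an $n$-cycle of $\partial g$, any variation of $\chi$ will leave slack in the cyclic inequality. That slack absorbs a perturbation which records the face through which the vertex of $K$ is approached.

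The function $g$ is built from three ingredients.

**The function $\psi$.** On $(0,\kappa]$ let $\psi(t):=1/\log t$ and $\xi(t):=\log\log(1/t)$. Set $\psi(0)=0$ and $\xi(0)=+\infty$. For $\kappa\le e^{-4}$ we have $\psi''\ge\frac12(\xi')^2$, and $(\xi')^2$ is decreasing. For $0<t\le t'\le\kappa$, the inequalities of Chebyshev and Cauchy–Schwarz give

$$\psi(t')-\psi(t)-\psi'(t)(t'-t)\ \ge\ \tfrac12\int_t^{t'}\xi'(\tau)^2(t'-\tau)\,d\tau\ \ge\ \tfrac14\big(\xi(t)-\xi(t')\big)^2.\tag{3}$$

**The function $\gamma$.** For each $a\in(0,\kappa]$ choose $k(a)\ge0$ such that

$$2as-a^2-k(a)r\le\psi(s)+\psi(r)\qquad\text{for }s,r\in[0,\kappa]\text{ with }r\ge s^q .$$

This is possible because the inequality holds near the origin with $k(a)=0$, while $r$ is bounded away from $0$ on the rest of that set. On $[0,\kappa]^2$ put

$$h(s,r):=\sup_{0<a\le\kappa}\big(2as-a^2-k(a)r\big),\qquad\gamma(s,r):=\max\{\psi(s)+\psi(r),\,h(s,r),\,h(r,s)\}.$$

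The function $\gamma$ is symmetric, convex and l.s.c. It equals $\psi(s)+\psi(r)$ on the relatively open set

$$\Omega:=\{r>s^q,\ s>r^q\}.$$

Moreover $\gamma(s,0)=s^2$, and $(2s,-k(s))\in\partial\gamma(s,0)$ for $s>0$.

**The function $\eta$.** On $[0,\kappa]^2$ let

$$\eta(a,b):=q^2a^2-\sqrt{b+a^{2q}} .$$

This function is continuous, decreasing in $b$, and smooth away from $(0,0)$. It is convex, because the Hessian of its second term is at least $\operatorname{diag}(-q(2q-1)a^{q-2},0)$. Also $\eta(a,0)=q^2a^2-a^q$, and $|\partial_a\eta|\le2q^2a+qa^{q-1}\le1$.

Now define

$$g(y):=\gamma(s,r)+\sum_{j=1}^{n-1}\eta(w_j,w_{j+1})\quad(y\in K),\qquad g:=+\infty\text{ outside }K .$$

Each term is convex on $K$. For the last term, this is because $w_n$ is concave and $\eta$ decreases in $b$. The function $g$ is l.s.c. and symmetric in $s,r$. For small $\kappa$, both $g$ and each of its terms have absolute value less than $1$ on $K$. Since $\gamma(t,t)=2\psi(t)$ has slope $-\infty$ at $t=0$, we have $\partial g(0)=\emptyset$.

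On $K\setminus\{0\}$ define the continuous function

$$\chi(y):=\min\{1,\max\{0,\xi(r)-\xi(s)\}\},$$

and put $\chi(0):=0$. For $y\ne0$, we have $\chi(y)=1$ if $r\le s^3$, and $\chi(y)=0$ if $s\le r$.

Finally, consider the $n$ hyperplanes

$$V_0:=\{r=0\},\qquad V_i:=\{w_{n-i}=0\}\quad(1\le i\le n-2),\qquad V_{n-1}:=\{s=0\}.$$

Let $W_{-1}:=Y$ and $W_i:=V_0\cap\dots\cap V_i$, so that $W_{n-1}=\{0\}$.

**Lemma 8** *For $0\le i\le n-1$, the function $g+\delta_{W_{i-1}}$ is subdifferentiable at every point of $\operatorname{ri}(K\cap W_i)$.*

**Proof.** At such a point, $r=0$ and $w_1,\dots,w_{n-i-1}>0$. If $i=0$, then $\gamma$ is subdifferentiable there, and the other terms are smooth nearby. If $i\ge1$, then on $K\cap W_{i-1}$ we have

$$g=s^2+\sum_{j<n-i}\eta(w_j,w_{j+1})+\eta(w_{n-i},0),$$

which is smooth near the point. ■

**Lemma 9** *Let $(y_i,v_i)\in\partial g$ for $i=1,\dots,n$, with $y_{n+1}:=y_1$. Then*

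$$\Sigma:=\sum_{i=1}^n\langle y_i-y_{i+1},v_i\rangle\ \ge\ \frac1{16n^2}\Big(\max_i\chi(y_i)-\min_i\chi(y_i)\Big)^2 .$$

**Proof.** We may assume $\Sigma<1$. Note that $y_i\neq0$ for all $i$. For a convex function $\phi$ on $K$, put

$$d_\phi(y,y'):=\phi(y')-\phi(y)-\phi'(y;y'-y)\in[0,+\infty].$$

This quantity is additive in $\phi$, and $\sum_id_g(y_i,y_{i+1})\le\Sigma$. So for every term $\phi$ of $g$ and every step $y=y_i$, $y'=y_{i+1}$, we have

$$d_\phi(y,y')\le\Sigma,\qquad\text{and hence}\qquad\phi'(y;y'-y)\ge-3 .$$

Primes will denote coordinates of $y'$. We first derive two rules for a single step.

Suppose $(s,r)\in\Omega$. Then $\gamma$ majorizes $\psi(s)+\psi(r)$ and agrees with it near $(s,r)$. By (3),

$$\xi(s')\ge\xi(s)-2\sqrt\Sigma,\qquad\xi(r')\ge\xi(r)-2\sqrt\Sigma.\tag{4}$$

In particular $s'\le s^{1/8}$ and $r'\le r^{1/8}$. For small $\kappa$ this gives

$$w_1'\le w_1^{1/9}\qquad\text{if }(s,r)\in\Omega.\tag{5}$$

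Next, suppose that the derivative of $\eta$ at $(a,b)$ in the direction $(a'-a,b'-b)$ is at least $-3$. If $(a,b)\ne(0,0)$, then $b'-b\le8\sqrt{b+a^{2q}}$, because $|\partial_a\eta|\le1$. If $(a,b)=(0,0)$, then $b'=0$. In both cases $b'\le9(\sqrt b+a^q)$. Since $w_n=r$ near any point with $r<s$, we obtain

$$w_j'\le9\big(\sqrt{w_j}+w_{j-1}^q\big)\quad(2\le j\le n-1),\qquad r'\le9\big(\sqrt r+w_{n-1}^q\big)\quad\text{if }r<s.\tag{6}$$

If all $(s_i,r_i)$ lie in $\Omega$, apply (4) around the cycle. Both $\xi(s_i)$ and $\xi(r_i)$ then have oscillation at most $2n\sqrt\Sigma$, and the lemma follows.

Otherwise, we shall show that $\chi$ is constant on the cycle. Let $\theta>0$ be the least value of $w_1(y_i)$ over the indices $i$ with $(s_i,r_i)\notin\Omega$. After rotating the indices, it is attained at $i=1$. Starting at any $y_i$, follow the cycle until it first leaves $\Omega$. By (5),

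$$w_1(y_i)\ge\theta^{9^n}\qquad\text{for all }i.\tag{7}$$

Suppose $r_1\le s_1^q$, and put $\theta_i:=\theta^{3^{1-i}}$. We claim that, for $i=1,\dots,n$,

$$w_j(y_i)\le\theta_i\quad(i\le j\le n-1),\qquad r_i\le\theta_i^q.\tag{8}$$

For $i=1$ this follows from the definition of $K$.

Whenever (8) holds at $i$, the choice of $q$ and (7) give $r_i\le\theta^{6\cdot9^n}\le w_1(y_i)^6$. Hence

$$r_i\le s_i^3<s_i.\tag{9}$$

For small $\kappa$, we have $18\sqrt t\le t^{1/3}$ whenever $0\le t\le\kappa^{3^{-n}}$. So if $i\le n-1$, then (6) and (9) turn (8) at $i$ into (8) at $i+1$. This proves the claim.

Thus (9) holds at all $n$ points, and $\chi\equiv1$ on the cycle. If instead $s_1\le r_1^q$, the same argument with $s$ and $r$ exchanged gives $\chi\equiv0$. ■

We now pass to $\mathbb R\times Y$. Let $\varepsilon:=1/(32n^3)$ and $\beta(x):=\min\{1,\max\{0,x-3\}\}$. Define

$$G(x,y):=x^2+\max\{0,\,x-1+g(y)\},\qquad T(x,y):=\partial G(x,y)+\big(\varepsilon\beta(x)\chi(y),\,0\big).$$

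The function $G$ belongs to $\Gamma$ and vanishes on $\{0\}\times K$. For $x>2$ we have $\partial G(x,y)=\{2x+1\}\times\partial g(y)$. In particular,

$$(x,0)\in\operatorname{dom}T\ \Longrightarrow\ x\le2.\tag{10}$$

**Proposition 10** *The operator $T$ belongs to $\mathbf M_n$.*

**Proof.** Clearly $0\in T(0)$. Consider an $n$-cycle of $T$ based at points $(x_i,y_i)$. Let $\omega$ and $\omega'$ be the oscillations of $x_i$ and of $\chi(y_i)$, and put $b_i:=\beta(x_i)\chi(y_i)$.

The term $x^2$ contributes $-\sum(x_{i+1}-x_i)^2\le-\omega^2/n$ to the cyclic sum. The other term of $G$ contributes a nonpositive amount. The perturbation contributes

$$\varepsilon\sum_i(b_i-b_1)(x_{i+1}-x_i)\le\varepsilon n\,\omega\min\{1,\omega+\omega'\}.$$

If some $x_i\le2$, then either all $b_i$ vanish or $\omega\ge1$. In both cases the total is nonpositive. If all $x_i>2$, Lemma 9 bounds the total by

$$-\frac{\omega^2}n-\frac{\omega'^2}{16n^2}+2\varepsilon n(\omega^2+\omega'^2)\le0 .$$

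So $T$ is $n$-cyclically monotone.

By (10), the function $b(x,y):=\beta(x)\chi(y)$ is continuous on $\operatorname{dom}\partial G$. Let $J:=(I+\partial G)^{-1}$ and $z^*\in\mathbb R\times Y$. The continuous map $t\mapsto b\big(J(z^*-(\varepsilon t,0))\big)$ has a fixed point $t\in[0,1]$. The point $z=J(z^*-(\varepsilon t,0))$ then satisfies $z^*\in z+T(z)$. By (P4), $T$ is maximal. ■

**Theorem 11** *Let $n\ge2$ and $\dim X\ge n+1$. There are $n+1$ operators in $\mathbf M_n$ that have two different iterated forced sums. They can be taken to come from a subspace of dimension $n+1$, and $n$ of them to be normal cone operators of subspaces.*

**Proof.** By Section 2.1 we may take $X=\mathbb R\times Y$. For a function $F$ on $X$ and a subspace $W\subset Y$, write $F_W:=F+\delta_{\mathbb R\times W}$. We use the following test.

$(*)$ *A monotone $A$ is pre-maximal if $\mathbb R\times\operatorname{ri}(K\cap W)\subset\operatorname{dom}A$, and $\{0\}\times N_{K\cap W}(y)\subset A(0,y)$ for all $y\in K\cap W$.*

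To prove it, let $(x,y_0)\in\operatorname{dom}A^\mu$, and let $y$ be the projection of $y_0$ on $K\cap W$. Testing against $((0,y),(0,t(y_0-y)))\in A$ as $t\to\infty$ gives $y_0=y$. So Lemma 2 applies with $C=\mathbb R\times(K\cap W)$.

Put $N_i:=N_{\mathbb R\times V_i}$ and

$$F(x,y):=G(x,y)+\varepsilon\int_0^x\beta .$$

Then $F\in\Gamma$. By (10), we have $\beta(x)\chi(y)=\beta(x)$ on $\operatorname{dom}T\cap\{r=0\}$. Hence

$$T+N_0\subset\partial F_{W_0},\qquad\partial F_{W_{i-1}}+N_i\subset\partial F_{W_i}\quad(1\le i\le n-1).$$

Each left side satisfies $(*)$, with $W=W_0$ and $W=W_i$ respectively. The condition on the domain follows from Lemma 8. The condition on normal cones holds because $F$ and $G$ attain their minimum at each point of $\{0\}\times K$, and normal cones of polyhedra add under intersection. Therefore

$$(\cdots((T\boxplus N_0)\boxplus N_1)\cdots)\boxplus N_{n-1}=\partial F_{\{0\}} .$$

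Now exchange $N_0$ and $N_{n-1}$. Since $g$ is symmetric in $s,r$, and $\chi=0$ on $\{s=0\}$, the same argument gives $\partial G_{\{0\}}$. The two results differ, because $\beta\not\equiv0$. ■

**Corollary 12** *If $\dim X\ge3$, there are $A,B,C\in\mathbf M_2$ such that both sides of the following relation exist and*

$$(A\boxplus B)\boxplus C\neq A\boxplus(B\boxplus C).$$

*The same inequality holds for any operation that assigns to two operators of $\mathbf M_2$ a representable extension of their sum. In particular, the variational sum is not associative in any Hilbert space of dimension at least three.*

**Proof.** Take $n=2$ and $(A,B,C)=(N_0,T,N_1)$ in the preceding proof, and apply Lemma 3. In Hilbert space, the variational sum of two maximal monotone operators whose domains meet is a representable extension of their pointwise sum [7, Theorem 4.1]. ■

## 5 Associative Regularized Sums in Dimension at Least Three

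In this section, lines pass through the origin. We call $f$ *supercoercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The key step is that associativity determines $\partial f\oplus N_L$ for a line $L$, even when $\partial f+N_L$ is not pre-maximal.

**Proposition 13** *Let $\dim X\ge3$, and let $\oplus$ be an associative regularized sum on a class of representable operators containing $\mathbf M_\infty$. Then*

$$\partial f\oplus N_L=\partial(f+\delta_L)$$

*for every line $L$ and every supercoercive $f\in\Gamma$.*

**Proof.** If $V\supset L$ is a closed subspace, then $N_V+N_L=N_L$. By associativity, for every $S$ in the class,

$$S\oplus N_L=(S\oplus N_V)\oplus N_L.\tag{11}$$

We first reduce to the case where the effective domain of $f$ lies in a closed hyperplane $H\supset L$. Map $X$ to $\mathbb R^2$ by two independent functionals in $L^\perp$. The image of the effective domain is convex and contains $0$, so it lies in a line or has nonempty interior. Hence some nonzero $e^*\in L^\perp$ either vanishes on the effective domain or takes both signs there. Put $H:=\ker e^*$.

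In either case, $\partial f+N_H=\partial(f+\delta_H)$. In the first case this is clear. In the second, let $y^*\in\partial(f+\delta_H)(y)$. The convex function $t\mapsto\inf\{(f-y^*)(z)\mid\langle z,e^*\rangle=t\}$ is finite near $0$, and a subgradient at $0$ is the required multiplier. By (11), we may therefore replace $f$ by $f+\delta_H$.

Choose $e$ with $\langle e,e^*\rangle=1$. For $\rho>0$, let $\mathcal L_\rho$ be the set of continuous affine functions $\ell$ on $H$ such that $\ell\le f$ on $H$ and $\ell+\rho^2\le f$ on $L$. For $y\in H$ and $r\in\mathbb R$, define

$$F(y+re):=\max\Big\{f(y),\ \sup_{\rho>0,\ \ell\in\mathcal L_\rho}\big(\ell(y)+2\rho r\big)\Big\}.$$

Then $F\in\Gamma$, and $F(y+re)\ge f(y)=F(y)$. It follows that $\partial F+N_H\supset\partial f$, and so $\partial F\oplus N_H=\partial f$. Also,

$$F(x+re)\le f(x)+r^2\qquad(x\in L).\tag{12}$$

Let $P:=L+\mathbb Re$ and $R:=\partial F\oplus N_P$. Fix $(x_0,u^*)\in\partial(f+\delta_L)$ with $\langle e,u^*\rangle=0$. On $H/L$, consider the convex function

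$$\phi(y+L):=\inf_{x\in L}(f-u^*)(y+x).$$

It is bounded below. It is also l.s.c., because $f-u^*$ has bounded sublevel sets and $L$ is finite dimensional. Its value at the origin is $f(x_0)-\langle x_0,u^*\rangle$.

For each $\rho>0$, $\phi$ thus has a continuous affine minorant with value $f(x_0)-\langle x_0,u^*\rangle-\rho^2$ at the origin. Lift this minorant to $H$ and add $u^*$. We obtain $\ell\in\mathcal L_\rho$ with

$$\ell(x)=f(x_0)+\langle x-x_0,u^*\rangle-\rho^2\qquad(x\in L).$$

By (12), the affine minorant $\ell(y)+2\rho r$ of $F$ is exact at $x_0+\rho e$. Consequently,

$$(x_0+\rho e,\ u^*+2\rho e^*)\in\partial F+N_P\subset R .$$

Since $R$ is closed, $(x_0,u^*)\in R$. As $e^*\in L^\perp$, this shows that $R+N_L\supset\partial(f+\delta_L)$. Applying (11) with $V=H$ and with $V=P$, we get

$$\partial f\oplus N_L=\partial F\oplus N_L=R\oplus N_L=\partial(f+\delta_L).\qquad■$$

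**Theorem 14** *The formula $\partial f\oplus\partial g=\partial(f+g)$, for $f,g\in\Gamma$, defines an associative regularized sum on $\mathbf M_\infty$. If $\dim X\ge3$, it is the only one.*

**Proof.** The first assertion is clear. Let $\dim X\ge3$, and let $\oplus$ be any associative regularized sum on $\mathbf M_\infty$.

Put $j:=\|\cdot\|^2$. Since $j$ is continuous, $\partial j+\partial f=\partial(j+f)$ for all $f\in\Gamma$. Given a line $L$, write $\partial f\oplus N_L=\partial k$ with $k\in\Gamma$. By Proposition 13,

$$\partial(j+k)=\partial j\oplus\partial f\oplus N_L=\partial(j+f+\delta_L).$$

So $\partial f\oplus N_L=\partial(f+\delta_L)$ for every $f\in\Gamma$.

Now write $\partial f\oplus\partial g=\partial h$ with $h\in\Gamma$. Using $\partial(g+\delta_L)=N_L\oplus\partial(g+\delta_L)$, we get

$$\partial(h+\delta_L)=\partial f\oplus\partial(g+\delta_L)=\partial(f+\delta_L)\oplus\partial(g+\delta_L)=\partial(f+g+\delta_L).$$

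The last equality holds because nonempty sums on a line are maximal. Thus $h=f+g$ on every line. ■

**Theorem 15** *Let $\dim X\ge3$ and $2\le n<\infty$. No class of representable operators containing $\mathbf M_n$ admits an associative regularized sum.*

**Proof.** We use $T$, $F$ and $G$ from Section 4. The plane

$$U:=\{y\in Y\mid w_j=w_1/2\text{ for }2\le j\le n-1\}$$

meets the interior of $K$. By (P4), $T':=T+N_{\mathbb R\times U}$ belongs to $\mathbf M_n$. It comes from the three dimensional space $\mathbb R\times U$.

Let $U_1:=U\cap V_0$, $U_2:=U\cap V_{n-1}$ and $P_i:=\mathbb R\times U_i$. We have $\operatorname{ri}(K\cap U_1)\subset\operatorname{ri}(K\cap V_0)$, and symmetrically for $U_2$. As in the proof of Theorem 11, Lemma 8 and $(*)$ give

$$T'\boxplus N_{P_1}=\partial F_{U_1},\qquad T'\boxplus N_{P_2}=\partial G_{U_2}.$$

The functions $F_{U_1}$ and $G_{U_2}$ are supercoercive.

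Identify $\mathbb R\times U$ with a subspace of $X$, and let $L:=P_1\cap P_2$. Suppose that $\oplus$ is an associative regularized sum on the given class. By (11), Lemma 3 and Proposition 13, the operator $T'\oplus N_L$ equals both $\partial F_{\{0\}}$ and $\partial G_{\{0\}}$. These operators are different. ■

## 6 The Line and the Plane

We first treat the whole class $\mathbf M$, in which two domains may be disjoint. Write $N_p$ for $N_{\{p\}}$.

**Theorem 16** *The class $\mathbf M$ admits an associative regularized sum if and only if $\dim X=1$.*

**Proof.** If $\dim X=1$, put $A\oplus B:=A+B$ when this sum is nonempty, and $A\oplus B:=N_0$ otherwise. The sum $N_0+C$ is always $N_0$ or empty. Hence both bracketings of $A\oplus B\oplus C$ equal $A+B+C$ if this is nonempty, and $N_0$ if it is empty.

Let $\dim X\ge2$, and suppose that $\oplus$ is an associative regularized sum on $\mathbf M$. Take $a\ne b$ in a two dimensional subspace. Choose affine coordinates $(x,t)$ on it so that $b=(0,0)$ and $a=(1,0)$. Let $L_1:=\{t=0\}$ and $L_2:=\{x=0\}$. Since $N_{L_i}+N_b=N_b$, every $T\in\mathbf M$ satisfies

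$$(T\oplus N_{L_1})\oplus N_b=(T\oplus N_{L_2})\oplus N_b.\tag{13}$$

We apply this to three operators.

First, let $f$ be the l.s.c. convex function that equals $(x-1)^2/t$ for $t>0$, equals $0$ at $a$, and is $+\infty$ elsewhere. Then $\partial f(a)=\{(u,v)\mid v\le-u^2/4\}$, so $\partial f+N_{L_1}=N_a$. Also,

$$\partial f+N_{L_2}=S_2:=\{((0,t),(u,-t^{-2}))\mid t>0,\ u\in\mathbb R\},$$

which is maximal monotone. By (13), $N_a\oplus N_b=S_2\oplus N_b$.

Second, let $g(x,t):=\max\{|t|,1-\sqrt x\}$ for $x\ge0$, and $g:=+\infty$ for $x<0$. This function is taken from [12, Section 23]. By (P4), $S_1:=\partial g+N_{L_1}$ is maximal monotone. Its points $((x,0),(u,v))$ satisfy $x>0$ and $xu\ge-1/2$.

The maximal monotone operator $\partial g\oplus N_{L_2}$ has domain in $L_2$, and this domain contains $(0,\pm1)$. It therefore contains $b$. By (13), $S_1\oplus N_b=N_b$.

Third, let $k(t):=t^{-2}+(2t)^{-1}$, and consider the set

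$$\{((x,0),(u,-k(x)))\mid((x,0),(u,0))\in S_1\}\ \cup\ \{((0,t),(-k(t),-t^{-2}))\mid t>0\}.$$

Each of its two parts is monotone. Since $k$ is decreasing, the monotonicity product of points from different parts satisfies

$$xu+xk(t)+tk(x)-t^{-1}\ge-\tfrac12+tk(t)-t^{-1}=0 .$$

So the set has a maximal monotone extension $T$ in the plane, and $T+N_{L_i}=S_i$ for $i=1,2$. By (13), $S_1\oplus N_b=S_2\oplus N_b$.

Altogether, $N_a\oplus N_b=N_b$. Apply this conclusion to the opposite operation $(A,B)\mapsto B\oplus A$, with $a$ and $b$ exchanged. It gives $N_a\oplus N_b=N_a$, a contradiction. ■

For operators in the plane that contain the origin, there is no obstruction. We construct a sum from traces on lines.

**Lemma 17** *Let $X=\mathbb R^2$. To each $T\in\mathbf M_2$ and each line $L$ through $0$, one can assign $T_L\in\mathbf M_\infty$ in such a way that*

1. *$T+N_L\subset T_L$ and $\operatorname{dom}T_L\subset L\cap D_T$;*
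2. *$(T+S)_L=T_L+S_L$ whenever $T,S\in\mathbf M_2$ and $\operatorname{int}D_T\cap\operatorname{int}D_S\ne\emptyset$.*

**Proof.** If $\operatorname{int}D_T=\emptyset$, then $T+N_L$ equals $T$ or $N_0$, and we take it as $T_L$.

For the remaining operators, fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For each $L$, fix linear coordinates $(x,t)$ with $L=\{t=0\}$. Suppose that $\operatorname{int}D_T$ meets $\{t>0\}$. For large $k$, the line $t=1/k$ meets $\operatorname{int}D_T$. By (P4), the section

$$T^k:=\{(x,u)\mid((x,1/k),(u,v))\in T\text{ for some }v\}$$

is then maximal monotone on $\mathbb R$. Define nondecreasing functions with values in $[-\infty,+\infty]$ by

$$\tau_T^k(x):=\sup\{u\mid(x',u)\in T^k,\ x'<x\},\qquad\tau_T:=\lim_{\mathcal U}\tau_T^k .$$

We claim that, for every $((x_0,0),(u_0,v_0))\in T$,

$$\tau_T(x)\ge u_0\ \text{ for }x>x_0,\qquad\tau_T(x)\le u_0\ \text{ for }x<x_0.\tag{14}$$

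Suppose $x>x_0$ and $\tau_T(x)<u_1<u_0$. Then $\tau_T^k(x)<u_1$ for infinitely many $k$. For those $k$, the point $(x_k,u_k)\in T^k$ with $x_k+u_k=x+u_1$ satisfies $x_k\ge x$ and $u_k\le u_1$. Choose $v_k$ with $((x_k,1/k),(u_k,v_k))\in T$, and put

$$\Pi_k:=(x_k-x_0)(u_0-u_k).$$

Both factors of $\Pi_k$ are bounded below by positive constants. Monotonicity against a fixed point of $T$ with $t>0$ therefore gives $v_k\le C\,\Pi_k$ for large $k$, with $C$ independent of $k$. Monotonicity against $((x_0,0),(u_0,v_0))$ gives $\Pi_k\le(v_k-v_0)/k$. These two estimates are incompatible for large $k$. The case $x<x_0$ is symmetric, and (14) follows.

Let $T_L$ be the operator on $L$ with graph

$$\{(x,u)\in\mathbb R^2\mid\tau_T(x-)\le u\le\tau_T(x+)\}.$$

By (14), it contains $T+N_L$, and in particular the origin. Being a nonempty complete nondecreasing curve, it belongs to $\mathbf M_\infty$ [12, Theorem 24.3].

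Suppose $x>0$ and $(x,0)\notin D_T$. Since $D_T$ is closed, convex and contains $0$, we have $\operatorname{dom}T^k\subset(-\infty,x)$ for large $k$. So $\tau_T(x)=+\infty$. Similarly, $\tau_T(x)=-\infty$ if $x<0$ and $(x,0)\notin D_T$. This proves item 1.

If $\operatorname{int}D_T$ meets $\{t<0\}$, we use the lines $t=-1/k$ in the same way. When both choices are available, $T+N_L$ is maximal by (P4). Both constructions then give $T+N_L$, so $T_L$ is well defined.

For item 2, choose a side of $L$ that meets $\operatorname{int}D_T\cap\operatorname{int}D_S$. For large $k$ we have $(T+S)^k=T^k+S^k$, and the domains of $T^k$ and $S^k$ have a common interior point. Hence $\tau^k_{T+S}=\tau_T^k+\tau_S^k$.

By (14), the limits $\tau_T(x)$ and $\tau_S(x)$ lie in $[0,+\infty]$ for $x>0$, and in $[-\infty,0]$ for $x<0$. So $\tau_{T+S}=\tau_T+\tau_S$ away from $0$, which gives $T_L+S_L\subset(T+S)_L$. The left side is maximal, so equality holds. ■

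**Theorem 18** *Let $2\le n<\infty$. The class $\mathbf M_n$ admits an associative regularized sum if and only if $\dim X\le2$. In that case the sum can also be taken commutative.*

**Proof.** Necessity follows from Theorem 15. If $\dim X=1$, use the pointwise sum.

Let $X=\mathbb R^2$. If $D_T\cap D_S$ has nonempty interior, put $T\oplus S:=T+S$. Otherwise, choose a line $L\supset D_T\cap D_S$ and put $T\oplus S:=T_L+S_L$. The line is unique unless $D_T\cap D_S=\{0\}$, and in that case every choice gives $N_0$.

By (P4) and Lemma 17, $\oplus$ is a commutative regularized sum on $\mathbf M_n$, and $D_{T\oplus S}\subset D_T\cap D_S$. Moreover, for every line $L'$ through $0$,

$$(T\oplus S)_{L'}=T_{L'}+S_{L'}.\tag{15}$$

In the first case of the definition, this is item 2 of Lemma 17. In the second case it is immediate for $L'=L$. For $L'\ne L$, both sides are maximal monotone with domain $\{0\}$.

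Now take $T,S,R\in\mathbf M_n$. If $D_T\cap D_S\cap D_R$ has nonempty interior, both bracketings equal $T+S+R$. Otherwise this intersection lies in a line $L$. Each bracketing then has domain in $L$, and so equals its own trace on $L$. By (15), that trace is $T_L+S_L+R_L$. ■

Two points are left open. We do not know whether the uniqueness in Theorem 14 holds in the plane. Nor do we know whether the dimension $n+1$ in Theorem 11 can be lowered when $n\ge3$. For $n=2$ it cannot, by Theorem 18.
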